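# Shift-Dependent Binning for Deterministic Function Matching in Truly Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Function matching asks for all windows of a signal of length $N$ that arise from a template of length $d$ by some mapping of the intensities. A near-linear Monte Carlo algorithm has been known since 2003. The best deterministic algorithm is almost optimal in the convolutions model, yet for templates with many distinct values it is no faster than the naive $O(Nd)$ method. We give a deterministic algorithm running in time $N d^{47/48}\log^{O(1)}d$. We phrase the analysis using the observation of Fazekas and Kovács that the expected unexplained variance of a binning is a Frobenius product with the cross-product matrix of the distortion. We construct explicit binnings, one for each shift, which are cheap to evaluate and discriminate well for the cross-product matrices of all signals at once. The false matches they leave are removed by algebraic checks. The bound also holds for images and for templates with wildcards.

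*Keywords:* function matching, template matching, matching by tone mapping, binning, derandomization

## 1. Introduction

A recurring task in pattern recognition is to locate a known pattern in data whose intensities have been altered in an unknown way. Let $\mathbf t$ be a template of length $d$ with $b$ distinct values, and let $\mathbf s$ be a signal of length $N\ge d$. A *tone mapping* $\mathcal M$ is a function applied to every coordinate separately. A window $\mathbf w$ of $d$ consecutive signal values *matches* if $\mathbf w=\mathcal M[\mathbf t]$ for an admissible $\mathcal M$, which may depend on the window. The cost of finding all matches depends on which mappings are admissible.

*Restricted distortions.* If only the identity is allowed, the search takes linear time [1]. Deterministic near-linear algorithms are also known for polynomials of fixed degree [2], for strictly increasing mappings [3], and for injective mappings, a case called parameterized matching [4, 5].

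*Arbitrary distortions.* If every mapping is allowed, the problem is called *function matching*. It was introduced by Amir, Aumann, Cole, Lewenstein and Porat [6, 7], with motivations from program analysis, protein threading and searching in recolored images. They gave a Monte Carlo algorithm running in $O(N\log N)$ time and a deterministic one running in $O(Nb\log d)$ time. They also proved the latter almost optimal in a restricted model, the *convolutions model*. The same two bounds are reported in [2], and we know of no later improvement.

Since $b$ can be proportional to $d$, these results leave a basic question open: **can function matching be solved deterministically in time $O(Nd^{1-\varepsilon})$ for some $\varepsilon>0$?** We show that it can.

The problem has a counterpart on the statistical side of template matching. Matching by Tone Mapping (MTM) [8] bins the template and measures the variance of the window within the bins. Fazekas and Kovács [9], who call this measure the *normalized unexplained variance* (nUV), showed that under a random distortion the expected unexplained variance is governed by the Frobenius product of the binning's projection matrix with the cross-product matrix of the distortion. They used this to fit a binning to one given cross-product matrix. We use it to describe binnings that work for all signals.

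Several other ideas are borrowed. The Cauchy–Schwarz step in Appendix A is standard in the refutation of 3-XOR formulas [10]. Its use with pseudorandom signs is studied in [11, 12], where most members of a polynomially large family of signs are shown to work. We cannot afford to enumerate such a family, so we let the translations of a single choice play its role. Algebraic decoding was applied to pattern matching in [13], and checks on the rows and columns of a sparse error matrix appear in [14]. Our halving argument follows the analysis of expander codes [15].

This paper makes two contributions.

1. We give an explicit rule that selects a cheap binning for each shift. For every template and signal, we bound the unexplained variance that these binnings overlook (Theorem 1).
2. We derive a deterministic function matching algorithm with running time $Nd^{47/48}\log^{O(1)}d$ (Theorem 2). To our knowledge, it is the first truly subquadratic one that never errs.

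Section 2 expresses function matching in terms of binning. Section 3 defines and analyzes the shift-dependent binnings, Section 4 presents the algorithm, and Section 5 concludes.

## 2. Brief Introduction to the Unexplained Variance and Problem Formulation

Vectors are written in boldface, matrices in uppercase, and sets in calligraphic letters. We write $\langle X,Y\rangle_F=\sum_{y,z}X_{yz}Y_{yz}$ for the Frobenius product, whose second argument will always be real. The notation $\tilde O$ hides powers of $\log d$. The model is the word RAM with words of $\Omega(\log N)$ bits, and two intensities can be compared in constant time.

### 2.1. Binnings and the cross-product matrix

A *binning* is a partition of the coordinates. Its matrix $A$ replaces every coordinate by the mean of its bin, and the *unexplained variance* of $\mathbf w$ is $\|A\mathbf w-\mathbf w\|^2$. This is the numerator of nUV. When the bins are the level sets of $\mathbf t$, it vanishes exactly if $\mathbf w$ is a function match.

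For a random vector $\mathbf m$, let $\mathrm{Cross}(\mathbf m)=\mathbb E\,\mathbf m\mathbf m^T$. Since $I-A$ is an orthogonal projection,

$$\mathbb E\|A\mathbf m-\mathbf m\|^2=\langle I-A,\ \mathrm{Cross}(\mathbf m)\rangle_F. \tag{1}$$

This is the identity behind the optimality criterion of [9].

### 2.2. Pair binnings and problem formulation

**Definition 1** (The cyclic problem). Let $p\ge7$ be a prime. A *pair binning* consists of a set $\mathcal L\subset\mathbb Z_p$ and an injection $a\mapsto\bar a$ from $\mathcal L$ into $\mathbb Z_p\setminus\mathcal L$. Its bins are the pairs $\{a,\bar a\}$ and the remaining singletons. For a signal $\mathbf s$ indexed by $\mathbb Z_p$, the shift $i\in\mathbb Z_p$ *violates* the pair $a\in\mathcal L$ if $\mathbf s_{i+a}\ne\mathbf s_{i+\bar a}$. Let $v(i)$ be the number of pairs violated by $i$. The *cyclic problem* is to find all $i$ with $v(i)=0$.

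**Lemma 1** (On the reduction to pair binnings). *Function matching reduces in $\tilde O(N)$ time to $O(N/d)$ instances of the cyclic problem with $p=O(d)$.*

*Proof.* For each value of the template, list its positions $x_1<x_2<\cdots$. Put the pairs $\{x_1,x_2\},\{x_3,x_4\},\dots$ into one pair binning and $\{x_2,x_3\},\{x_4,x_5\},\dots$ into a second. A window matches exactly if it violates no pair of either binning.

Find the least prime $p\ge\max(7,2d)$ by a sieve. Cover the signal with pieces of length $2d$ starting at multiples of $d$, truncated at the end of the signal. Replace the values in each piece by their ranks, and pad the piece to length $p$. Every window occurs in some piece at a shift $0\le i<d$, and at these shifts no index wraps around. ∎

### 2.3. The relation of violated pairs to the unexplained variance

Let $\mathcal M$ be the random tone mapping that assigns independent uniform signs to the values of $\mathbf s$. It is used only in the analysis. Put $\mathbf m=\mathcal M[\mathbf s]$ and $C=\mathrm{Cross}(\mathbf m)$. Then $C_{yz}=1$ if $\mathbf s_y=\mathbf s_z$, and $C_{yz}=0$ otherwise. The window of $\mathbf m$ at shift $i$ has the cross-product matrix $C^{(i)}=(C_{i+y,i+z})_{y,z}$.

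**Lemma 2** (On the number of violated pairs). *If $A$ is the matrix of a pair binning, then*

$$\langle I-A,\ C^{(i)}\rangle_F=\sum_{a\in\mathcal L}\bigl(1-C_{i+a,\,i+\bar a}\bigr)=v(i).$$

*Proof.* In (1), a singleton contributes zero. The pair $a$ contributes $\frac12\mathbb E(\mathbf m_{i+a}-\mathbf m_{i+\bar a})^2=1-C_{i+a,i+\bar a}$. ∎

## 3. The shift-dependent binning technique

### 3.1. The choice of the bins

If most pairs are split into singletons, the binning becomes cheap to evaluate and still accepts every match. A single window can fool it by violating only the discarded pairs. However, all $p$ windows come from the same signal. We vary the retained pairs with the shift so that one signal cannot hide many violations at many shifts.

**Definition 2** (Shift-dependent binning). Let $k=\lceil p^{47/48}\rceil$. For $i\in\mathbb Z_p$, let

$$\mathcal L_i=\{a\in\mathcal L:\ a\,i^6\equiv x \pmod p\ \text{ for some integer } x \text{ with } |x|<k\}.$$

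Let $A_i$ be the matrix of the pair binning that retains only the pairs in $\mathcal L_i$. The shift $i$ *passes* if $\langle I-A_i,C^{(i)}\rangle_F=0$, that is, if it violates no pair in $\mathcal L_i$.

For $i\ne0$, the set $\mathcal L_i$ is found among the residues $xi^{-6}$ with $|x|<k$. The shift $i=0$ is checked in $O(p)$ time. Hence all passing shifts can be listed in $\tilde O(pk)$ time.

### 3.2. Linearization of the selection rule

Write $\psi(x)=\exp(2\pi\sqrt{-1}\,x/p)$. Consider the triangular weight

$$\Lambda(x)=\frac1k\,\#\{(x_1,x_2)\in\{0,\dots,k-1\}^2:\ x_1-x_2\equiv x \pmod p\}.$$

It satisfies $\Lambda(ai^6)=0$ for $a\in\mathcal L\setminus\mathcal L_i$. By the orthogonality of characters,

$$\Lambda(x)=\sum_{\theta\in\mathbb Z_p}\lambda_\theta\psi(\theta x),\qquad \lambda_\theta=\frac1{kp}\Bigl|\sum_{y=0}^{k-1}\psi(\theta y)\Bigr|^2\ge0 .$$

Here $\lambda_0=k/p$, and $\sum_\theta\lambda_\theta=\Lambda(0)=1$ because $k\le p$.

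Let $H_i^\theta$ be the $p\times p$ matrix with the entry $\psi(\theta ai^6)$ at position $(i+a,\,i+\bar a)$ for each $a\in\mathcal L$, and zeros elsewhere. Let $J$ be the all-ones matrix. By Lemma 2,

$$\sum_{a\in\mathcal L}\Lambda(ai^6)\bigl(1-C_{i+a,\,i+\bar a}\bigr)=\frac kp\,v(i)+\sum_{\theta\ne0}\lambda_\theta\,\langle H_i^\theta,\ J-C\rangle_F. \tag{2}$$

The left side vanishes at every passing shift. So a shift with many violations can pass only if the matrices $H_i^\theta$ are aligned with one of the cross-product matrices $J$ and $C$.

### 3.3. Statistical analysis of the binning

**Proposition 1** (On the alignment with an arbitrary cross-product matrix). *Let $|\mathcal L|\ge p^{5/6}$ and $\theta\neq0$. For every random vector $\mathbf m$ with coordinates in $[-1,1]$,*

$$\sum_{i\in\mathbb Z_p}\bigl|\langle H_i^\theta,\ \mathrm{Cross}(\mathbf m)\rangle_F\bigr|^2\le 3\,|\mathcal L|\,p^{23/12}.$$

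*Proof.* Deferred to Appendix A. ∎

When $|\mathcal L|$ is proportional to $p$, this saves a factor of order $p^{1/12}$ over the trivial bound $p|\mathcal L|^2$. No assumption is made on how the positions are paired.

**Theorem 1** (On the discrimination power of the shift-dependent binning). *For every pair binning with $|\mathcal L|\ge p^{5/6}$ and every signal,*

$$\sum_{i\text{ passes}}v(i)^2\le12\,k^2\,|\mathcal L|.$$

*Proof.* At a passing shift, (2) gives

$$\frac kp\,v(i)\le\sum_{\theta\ne0}\lambda_\theta\Bigl(|\langle H_i^\theta,J\rangle_F|+|\langle H_i^\theta,C\rangle_F|\Bigr).$$

Take the Euclidean norm over the passing shifts and apply the triangle inequality. Proposition 1 holds for both $J$ and $C$, and the weights $\lambda_\theta$ sum to at most $1$. Therefore

$$\frac kp\Bigl(\sum_{i\text{ passes}}v(i)^2\Bigr)^{1/2}\le2\bigl(3|\mathcal L|p^{23/12}\bigr)^{1/2}.$$

The sum is thus at most $12|\mathcal L|p^{47/12}/k^2$, and $p^{47/12}\le k^4$. ∎

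The selection rule does not depend on the set $\mathcal L$. Consequently, a shift that passes for $\mathcal L$ also passes for every subset of $\mathcal L$. We will apply Theorem 1 to subsets that depend on the signal.

## 4. Tests and Results

The algorithm subjects the shifts to three tests. The first uses the binning of Section 3, and the other two are algebraic.

### 4.1. The three tests

Let $\mathbb F$ be the smallest field of characteristic $2$ with more than $p$ elements. Identify the values of the signal with distinct elements of $\mathbb F$, and fix distinct nonzero elements $\alpha_x\in\mathbb F$ for $x\in\mathbb Z_p$. The *moments* of a vector $\mathbf c$ over $\mathbb F$, indexed by a subset of $\mathbb Z_p$, are $\mu_r=\sum_x\alpha_x^r\mathbf c_x$ for $r=0,1,\dots$. The next lemma is classical.

**Lemma 3** (On the moments of sparse vectors).

(a) *If $\mathbf c$ has between $1$ and $k$ nonzero entries, then one of $\mu_0,\dots,\mu_{k-1}$ is nonzero.*

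(b) *Let $\ell=O(p)$. Given $\mu_0,\dots,\mu_{2\ell-1}$, a deterministic procedure returns at most $\ell$ indices in $\tilde O(\ell)$ time. If $\mathbf c$ has at most $\ell$ nonzero entries, these indices are its support.*

*Proof.* Deferred to Appendix B. ∎

Put $E(i,a)=\mathbf s_{i+a}-\mathbf s_{i+\bar a}\in\mathbb F$. This is nonzero exactly if $i$ violates $a$.

---

**Algorithm 1.** Deterministic solution of the cyclic problem, with $k=\lceil p^{47/48}\rceil$ and $\ell=24k$.

1. *Testing the bins.* Let $\mathcal R$ be the set of passing shifts.
2. *Testing the shifts.* Delete from $\mathcal R$ every $i$ such that $\sum_{a\in\mathcal L}\alpha_a^rE(i,a)\ne0$ for some $0\le r<k$.
3. *Testing the pairs.* Repeat the following round $\lceil2\log_2p\rceil$ times.
   - For every $a\in\mathcal L$ and $0\le r<2\ell$, compute $\sum_{i\in\mathcal R}\alpha_i^rE(i,a)$.
   - For every $a$, apply Lemma 3(b) to these moments. Mark each returned shift $i$ for which $E(i,a)\ne0$.
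   - Delete the marked shifts from $\mathcal R$.
4. Return $\mathcal R$.

---

### 4.2. Aggregation of the results

Let $T=\sum_{i\in\mathcal R}v(i)$ be the total number of violations among the current candidates.

**Proposition 2** (On the progress of the third test). *Each round of Step 3 reduces $T$ to at most half of its previous value.*

*Proof.* By Lemma 3(a), after Step 2 every candidate has either $v(i)=0$ or $v(i)>k$.

Consider one round. Let $\mathcal L'$ be the set of pairs violated by more than $\ell$ candidates at its start, so that $|\mathcal L'|\le T/\ell$. For every other pair, Lemma 3(b) returns all the candidates that violate it, and they are deleted. Hence the remaining candidates $\mathcal R'$ violate only pairs in $\mathcal L'$.

Let $T'=\sum_{i\in\mathcal R'}v(i)$, and assume $T'>0$, since otherwise there is nothing to prove. Some remaining candidate then violates more than $k$ pairs, so $|\mathcal L'|>k\ge p^{5/6}$.

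Apply Theorem 1 to the pair binning restricted to $\mathcal L'$. Every $i\in\mathcal R'$ passes for it and has the same number $v(i)$ of violations in it. Therefore

$$kT'\le\sum_{i\in\mathcal R'}v(i)^2\le12k^2|\mathcal L'|\le\frac{12k^2\,T}{24k}=\frac{kT}{2}.\qquad∎$$

### 4.3. The running time of function matching

**Theorem 2** (On deterministic function matching). *All function matches of a template of length $d$ in a signal of length $N$ can be found deterministically in time $\tilde O(Nd^{47/48})$, however many distinct values the template and the signal have.*

*Proof.* Algorithm 1 discards a shift only if it violates some pair, so no match is lost. Before Step 3 we have $T\le p|\mathcal L|<p^2$. By Proposition 2, the integer $T$ is less than $1$ at the end. Thus the output is exactly $\{i:v(i)=0\}$.

Step 1 takes $\tilde O(pk)$ time. The other steps use cyclic correlations of length $p$ over $\mathbb F$, each of which takes $\tilde O(p)$ time by fast polynomial multiplication [16].

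In Step 2, fix $r$. Put $\mathbf c_a=\alpha_a^r$ and $\mathbf c_{\bar a}=-\alpha_a^r$ for $a\in\mathcal L$, with zeros elsewhere. The required sums are $\sum_x\mathbf c_x\mathbf s_{i+x}$, so one correlation gives them for all $i$. The step therefore takes $k$ correlations.

In Step 3, fix $r$. One correlation gives $g(x)=\sum_{i\in\mathcal R}\alpha_i^r\mathbf s_{i+x}$ for all $x$, and the moment of the pair $a$ is $g(a)-g(\bar a)$. A round thus consists of $2\ell$ correlations, at most $p$ applications of Lemma 3(b), and at most $p\ell$ comparisons. There are $O(\log p)$ rounds.

One cyclic instance costs $\tilde O(pk)=\tilde O(d^{1+47/48})$ in total. Lemma 1 completes the proof. ∎

The lower bound of [6, 7] does not apply, because the algorithm leaves the convolutions model: it probes the signal directly, at offsets that change with the shift.

**Corollary 1** (Images and wildcards). *The bound of Theorem 2 holds for rectangular arrays of any fixed dimension, where $d$ and $N$ count the entries. It also holds if some template positions are wildcards, which impose no condition.*

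*Proof.* Wildcards are left as singletons in Lemma 1. For a template with sides $d_1,\dots,d_h$, cover the signal with $O(N/d)$ boxes of sides $2d_1,\dots,2d_h$, whose corners lie at multiples of the template sides, and pad them where necessary. Number the cells of a box in row-major order. If a shift and a template position both have $j$th coordinate below $d_j$ for every $j$, the number of their sum is the sum of their numbers. Each box therefore gives two cyclic instances with $p=O(2^hd)$. ∎

## 5. Conclusions

Function matching can be solved in truly subquadratic time without randomness. The Frobenius-product description of [9] lets us restate the accuracy of a cheap test as a question about cross-product matrices. Theorem 1 answers that question for all signals with one explicit family of binnings, and algebraic checks remove the errors that remain.

Together with [6, 7], the deterministic running time is now $\tilde O(N\min\{b,\,d^{47/48}\})$. The gain is asymptotic, and we make no claim about practical speed. We do not know whether a deterministic near-linear algorithm exists.

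## Appendix A. Proof of Proposition 1

We use Weil's bound [17, Theorem 5.38]: if $f\in\mathbb Z_p[x]$ has degree $n$ with $1\le n<p$, then $\bigl|\sum_{x\in\mathbb Z_p}\psi(f(x))\bigr|\le(n-1)\sqrt p$.

Put $q=|\mathcal L|$. We have $\langle H_i^\theta,\mathrm{Cross}(\mathbf m)\rangle_F=\mathbb E\,\mathbf m^TH_i^\theta\mathbf m$. By Jensen's inequality, it suffices to treat a fixed vector $\mathbf m\in[-1,1]^p$ and to bound

$$Q=\sum_i|\mathbf m^TH_i^\theta\mathbf m|^2=\sum_i\sum_{a,a'\in\mathcal L}\psi\bigl(\theta(a-a')i^6\bigr)\,\mathbf m_{i+a}\mathbf m_{i+a'}\,\mathbf m_{i+\bar a}\mathbf m_{i+\overline{a'}}.$$

*Passing to pairs of positions.* Let $\Omega=\{(y,y')\in\mathbb Z_p^2:y\ne y'\}$. For $\omega=(y,y')\in\Omega$, define

$$\delta(\omega)=y-y'\ne0,\qquad \mathbf u_\omega=\mathbf m_y\mathbf m_{y'},\qquad \omega+x=(y+x,\,y'+x).$$

Then $|\mathbf u_\omega|\le1$ and $\|\mathbf u\|\le p$. Each shift $i$ defines a partial injection of $\Omega$,

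$$\varphi_i(i+a,\ i+a')=(i+\bar a,\ i+\overline{a'}),\qquad a,a'\in\mathcal L,\ a\ne a'.$$

A given $\omega$ lies in the domain of at most $q$ of these maps and in the range of at most $q$, because its first coordinate and $a$ determine $i$. Moreover,

$$\varphi_{i+x}(\omega+x)=\varphi_i(\omega)+x, \tag{A.1}$$

where either side is defined exactly when the other is.

Let $B_i$ be the $\Omega\times\Omega$ matrix with the entries $\psi(\theta\,\delta(\omega)\,i^6)$ at the positions $(\omega,\varphi_i(\omega))$, and zeros elsewhere. Let $B=\sum_iB_i$. The terms of $Q$ with $a=a'$ contribute at most $pq$, and the others sum to $\mathbf u^TB\mathbf u$. Hence

$$Q\le pq+p\,\|B\mathbf u\|. \tag{A.2}$$

Let $G=BB^*B$, so that $G^*G=(B^*B)^3$. Expand $\mathbf u$ in an orthonormal eigenbasis of $B^*B$, with eigenvalues $\sigma_j\ge0$ and coefficients $u_j$. Hölder's inequality gives

$$\Bigl(\sum_j\sigma_j|u_j|^2\Bigr)^3\le\Bigl(\sum_j|u_j|^2\Bigr)^2\sum_j\sigma_j^3|u_j|^2 .$$

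Taking square roots,

$$\|B\mathbf u\|^3\le\|\mathbf u\|^2\,\|G\mathbf u\|\le p^2\|G\mathbf u\|. \tag{A.3}$$

*Expanding $G$ into walks.* Fix $\omega\in\Omega$. Call a triple of shifts $(i,j,l)$ a *walk* from $\omega$ to $\omega_3$ if

$$\omega_1=\varphi_i(\omega),\qquad\omega_2=\varphi_j^{-1}(\omega_1),\qquad\omega_3=\varphi_l(\omega_2)$$

are all defined. Each shift has at most $q$ choices given the earlier ones, so there are at most $q^3$ walks from $\omega$. A walk is *proper* if $i,j,l$ are distinct. At most $3q^2$ walks are improper.

Associate with each walk the polynomial

$$F_{ijl}(x)=\delta(\omega)(x+i)^6-\delta(\omega_2)(x+j)^6+\delta(\omega_2)(x+l)^6 .$$

By (A.1), the walks from $\omega+x$ are exactly the translates $(i+x,j+x,l+x)$ of the walks from $\omega$. Translation does not change $\delta$. Expanding $G=\sum_{i,j,l}B_iB_j^*B_l$ therefore gives

$$G_{\omega+x,\ \omega'+x}=\sum_{\text{walks from }\omega\text{ to }\omega'}\psi\bigl(\theta F_{ijl}(x)\bigr)\qquad(x\in\mathbb Z_p). \tag{A.4}$$

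*Cancellation over translations.* Take two proper walks from $\omega$ with $\{i,j,l\}\ne\{i',j',l'\}$. The difference of their polynomials has the form $\sum_{z\in\mathcal Z}c_z(x+z)^6$, where $\mathcal Z$ is the union of the two sets, so $|\mathcal Z|\le6$. An element $z$ belonging to only one of the sets has $c_z\ne0$, since $\delta$ never vanishes.

The coefficient of $x^{6-r}$ in this difference is $\binom6r\sum_zc_zz^r$. The binomial coefficients are nonzero modulo $p\ge7$. If the coefficients for $r=0,\dots,5$ all vanished, the Vandermonde determinant would force every $c_z$ to be zero. So the difference has degree between $1$ and $6$, and Weil's bound gives

$$\Bigl|\frac1p\sum_x\psi\bigl(\theta(F_{ijl}(x)-F_{i'j'l'}(x))\bigr)\Bigr|\le5p^{-1/2}. \tag{A.5}$$

For a function $f$ on $\mathbb Z_p$, write $\|f\|_{\rm av}=(\frac1p\sum_x|f(x)|^2)^{1/2}$. Let $n_{\omega'}$ be the number of proper walks from $\omega$ to $\omega'$, and let $f_{\omega'}(x)$ be their contribution to (A.4). At most six walks have the same set of shifts. Expanding the square and using (A.5),

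$$\|f_{\omega'}\|_{\rm av}^2\le6\,n_{\omega'}+5\,n_{\omega'}^2\,p^{-1/2}.$$

*Summing up.* Since $|\mathbf u_{\omega'}|\le1$ for all $\omega'$, equation (A.4) gives

$$|(G\mathbf u)_{\omega+x}|\le3q^2+\sum_{\omega'}|f_{\omega'}(x)|.$$

We have $\sum_{\omega'}n_{\omega'}\le q^3$. As $|\Omega|\le p^2$, the Cauchy–Schwarz inequality also gives $\sum_{\omega'}\sqrt{n_{\omega'}}\le pq^{3/2}$. By the triangle inequality for $\|\cdot\|_{\rm av}$,

$$\Bigl(\frac1p\sum_x|(G\mathbf u)_{\omega+x}|^2\Bigr)^{1/2}\le3q^2+\sqrt6\,p\,q^{3/2}+\sqrt5\,q^3p^{-1/4}\le8\,q^3p^{-1/4}.$$

The last step uses $q\ge p^{5/6}$ and $3+\sqrt6+\sqrt5<8$.

Square this bound and sum it over $\omega\in\Omega$. Every translation permutes $\Omega$, so the left sides add up to $\|G\mathbf u\|^2$. Thus $\|G\mathbf u\|\le8q^3p^{3/4}$. Now (A.3) gives $\|B\mathbf u\|\le2qp^{11/12}$, and (A.2) gives

$$Q\le pq+2q\,p^{23/12}\le3q\,p^{23/12}.\qquad∎$$

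## Appendix B. Proof of Lemma 3

Part (a) holds because a Vandermonde matrix with distinct nodes is invertible.

For (b), write $|\mathbb F|=2^n$, so $n=O(\log p)$. An irreducible polynomial defining $\mathbb F$ is found once, by exhaustive search, in $\tilde O(p)$ time. A field operation then costs $n^{O(1)}$.

Suppose that $\mathbf c$ has at most $\ell$ nonzero entries. Since

$$\sum_{r\ge0}\mu_rX^r=\sum_x\frac{\mathbf c_x}{1-\alpha_xX},$$

the moments form a linearly recurrent sequence with minimal polynomial $f=\prod_{\mathbf c_x\ne0}(X-\alpha_x)$. The minimal polynomial of a recurrence of order at most $\ell$ can be computed from its first $2\ell$ terms in $\tilde O(\ell)$ field operations by the fast extended Euclidean algorithm [16, Chapters 11 and 12].

The roots of $f$ are found by Berlekamp's trace method [18]. Let $\mathrm{Tr}(X)=X+X^2+X^4+\dots+X^{2^{n-1}}$, and start with the single factor $f$. For each element $\gamma$ of a basis of $\mathbb F$ over $\mathbb F_2$, split every current factor $h$ into $\gcd(h,\mathrm{Tr}(\gamma X))$ and its cofactor, discarding constants.

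Computing $\mathrm{Tr}(\gamma X)$ modulo $h$ takes at most $n$ modular squarings, so each of the $n$ passes costs $\tilde O(\ell)$. The trace form is nondegenerate, so any two distinct roots are separated in some pass. The final factors are therefore linear, and they give the support of $\mathbf c$.

On arbitrary input, the procedure is stopped at the same time bound. It returns the empty set unless it has produced a list of at most $\ell$ valid indices. ∎
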